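# Local and global convergence of Kaczmarz two-point gradient-Θ methods for planar acousto-electric tomography without the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Liu and Zhong analysed the two-point gradient-Θ (TPG-Θ) method of Kaczmarz type for acousto-electric tomography under a tangential cone condition for each power density. We show that this condition fails near a constant conductivity, and we prove convergence without it. The main setting is a simply connected planar domain with currents satisfying a convexity condition. Suppose that the exact power density matrix is bounded and uniformly positive definite, and that the penalty confines the iterates to a small $L^\infty$ neighbourhood of the exact conductivity. Then the unchanged iteration has the order-optimal $L^2$ error $O(\delta^{p/2})$ for noise in $L^p$, $1<p<2$. The conductivity may be discontinuous and of any contrast. The $L^\infty$ neighbourhood cannot be replaced by an $L^2$ neighbourhood. Applied instead to a lifted system, the iteration converges in $L^2$ from every initial guess, for every measurable conductivity with known positive bounds and finite penalty.

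## 1. Introduction

Electrical conductivity helps to distinguish healthy from diseased tissue, but boundary measurements alone determine it very unstably. Acousto-electric tomography (AET) perturbs these measurements by ultrasound, and so gains access to the power dissipated inside the body [3]. In the mathematical model, currents $f_0,\dots,f_{I-1}$ generate potentials $u_i=u_i(\sigma)$ through
$$
\nabla\cdot(\sigma\nabla u_i)=0\ \text{ in }\Omega,\qquad \sigma\partial_\nu u_i=f_i\ \text{ on }\Gamma=\partial\Omega .
$$
The exact conductivity $\sigma^\dagger$ is sought from the system
$$
H_i(\sigma):=\sigma|\nabla u_i(\sigma)|^2=y_i,\qquad i=0,\dots,I-1, \tag{1.1}
$$
given data with $\|y_i^\delta-y_i\|_{L^p}\le\delta$.

Uniqueness and stability for (1.1) under a nonvanishing Jacobian were studied in [6, 8], and the linearized problem in [18, 19]. Gradient-type reconstructions appear in [8, 13, 17]. The closest convergence theorem known to us is that of Bal, Naetar, Scherzer and Schotland [7] for the Levenberg–Marquardt method. It is local in $H^l(\Omega)$ with $l>d/2$, requires exact data, and assumes that the linearization is injective.

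To recover discontinuous conductivities from noisy data, Zhu, Liu and Zhong [25] combined the Landweber–Kaczmarz method with convex penalty [16] and the two-point gradient method [14, 24]. With $[k]=k\bmod I$ and the duality mapping $J_p$, their iteration is
$$
\begin{aligned}
\zeta_k&=\xi_k+\lambda_k(\xi_k-\xi_{k-1}),\qquad z_k=\arg\min_z\{\Theta(z)-\langle\zeta_k,z\rangle\},\\
\xi_{k+1}&=\zeta_k-\mu_kH_{[k]}'(z_k)^*J_p\big(H_{[k]}(z_k)-y_{[k]}^\delta\big).
\end{aligned}
$$
Their main result [25, Theorem 3.8] asserts convergence in norm and in Bregman distance, without a rate. It assumes the tangential cone condition
$$
\|H_i(\sigma)-H_i(z)-H_i'(z)(\sigma-z)\|\le\eta\|H_i(\sigma)-H_i(z)\|,\qquad\eta<1, \tag{1.2}
$$
for each $i$ on an $L^2$ ball. The supporting results also use $\sum_k\lambda_k\|\xi_k-\xi_{k-1}\|<\infty$ and the continuity of $\lambda_k$ as $\delta\to0$. The newer adaptive momentum methods of [11, 15] retain a cone condition.

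For AET these hypotheses are an obstacle. No $L^2$ ball consists of positive conductivities. Moreover, for the full-boundary currents of [25], we show that (1.2) fails in every $L^\infty$ neighbourhood of $\sigma=1$.

We prove two theorems without (1.2) and without the summability and continuity conditions. They hold in simply connected planar domains for a class of currents that includes those just mentioned.

* **The original iteration (Theorem 3.5).** Let the exact power density matrix be bounded and uniformly positive definite. Let the domain of $\Theta$ contain $\sigma^\dagger$ and lie in a small $L^\infty$ neighbourhood of it. Then both conclusions of [25] hold, and the $L^2$ error is $O(\delta^{p/2})$ for $1<p<2$. In the full-data setting of [25], the hypothesis on the data holds for all piecewise Hölder conductivities with disjoint smooth interior interfaces. The theorem extends to any dimension under linear conditions at $\sigma^\dagger$ alone.

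* **A global version (Theorem 3.6).** The first theorem requires large jumps of $\sigma^\dagger$ to be approximately known, and without such a restriction the iteration can stall. We therefore also apply it to a linear system with one auxiliary unknown. It then converges in $L^2$ from any initial guess, with $L^1$ noise, for every measurable $\sigma^\dagger$ with known positive bounds and $\Theta(\sigma^\dagger)<\infty$.

Section 2 contains the estimates for the forward operator and the facts needed from convex analysis. Section 3 presents the method and its convergence. Section 4 gives analytic examples that verify the hypotheses and show the sharpness of the first theorem.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let the currents $f_i\in L^\infty(\Gamma)$ have mean zero. We write $\|\cdot\|_t$ for the $L^t(\Omega)$ norm and use the Frobenius norm for matrices. Fix $\Lambda>1$ and $1<p<2$, and put $q=2p$ and $s=4p/(2-p)$. We assume $\sigma^\dagger\in\mathcal S$, where
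$$
\mathcal S=\{\sigma:\Lambda^{-1}\le\sigma\le\Lambda\text{ a.e.}\},\qquad
\mathcal S_\varepsilon=\{\sigma\in\mathcal S:\|\sigma-\sigma^\dagger\|_\infty\le\varepsilon\}.
$$

For $\sigma\in\mathcal S$ and $X\in L^2(\Omega)^d$, define $T_\sigma X=\nabla v$, where $v\in H^1(\Omega)$ solves
$$
(\sigma\nabla v+X,\nabla\varphi)=0\qquad\text{for all }\varphi\in H^1(\Omega).
$$
The operator $T_\sigma$ is bounded and symmetric on $L^2$, and $P=-T_1$ is the orthogonal projection onto gradients. Write $E_i(\sigma)=\nabla u_i(\sigma)$. Subtracting weak formulations gives
$$
E_i(\sigma)-E_i(z)=T_\sigma\big((\sigma-z)E_i(z)\big). \tag{2.1}
$$
The derivative of $H_i$ in a direction $\kappa\in L^\infty$ is (see [25])
$$
H_i'(z)\kappa=\kappa|E_i(z)|^2+2zE_i(z)\cdot T_z\big(\kappa E_i(z)\big). \tag{2.2}
$$

The following conditions concern only linear problems at $\sigma^\dagger$. In the plane we shall derive them from bounds on the data.

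**Assumption 2.1.** There is a constant $M$ such that

(i) $\|E_i(\sigma^\dagger)\|_\infty\le M$ for all $i$;

(ii) $\|T_{\sigma^\dagger}X\|_t\le M\|X\|_t$ for $p\le t\le s$ and $X\in L^2\cap L^t$;

(iii) $\|\kappa\|_2\le M\sum_i\|H_i'(\sigma^\dagger)\kappa\|_2$ for $\kappa\in L^\infty$.

**Lemma 2.2.** *Under Assumption 2.1(ii), the operators $T_z$, $z\in\mathcal S_{1/(2M)}$, have norm at most $2M$ on $L^t$ for $p\le t\le s$. If (i) also holds, then for $\sigma,z\in\mathcal S_{1/(2M)}$,*
$$
\|H_i'(z)\kappa\|_p\le C\|\kappa\|_2,\qquad \|H_i(\sigma)-H_i(z)\|_p\le C\|\sigma-z\|_2, \tag{2.3}
$$
$$
\|H_i(\sigma)-y_i-H_i'(z)(\sigma-\sigma^\dagger)\|_p\le C\big(\|\sigma-\sigma^\dagger\|_q^2+\|z-\sigma^\dagger\|_q^2\big). \tag{2.4}
$$

*Proof.* We drop the index $i$ and put $e=z-\sigma^\dagger$ and $E^\dagger=E(\sigma^\dagger)$. We have $T_zX=T_{\sigma^\dagger}(X+eT_zX)$. The resulting Neumann series converges in both $L^2$ and $L^t$, which proves the first claim.

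By (2.1), $\|E(z)\|_s\le C$. Define $t$ by $1/t=1/2+1/s$. Then $p<t<2$ and $1/t+1/s=1/p$. Hence $\|T_z(\kappa E(z))\|_t\le C\|\kappa\|_2$, and Hölder's inequality in (2.2) gives the first bound in (2.3). The second follows in the same way from (2.1) and
$$
H(\sigma)-H(z)=(\sigma-z)|E(\sigma)|^2+z\big(E(\sigma)+E(z)\big)\cdot\big(E(\sigma)-E(z)\big).
$$

For (2.4), put $\kappa=\sigma-\sigma^\dagger$, $\varrho=\|\kappa\|_q+\|e\|_q$, and
$$
U=E(\sigma)-E^\dagger,\qquad W=E(z)-E^\dagger,\qquad \dot E=T_z(\kappa E^\dagger+\kappa W).
$$
Since $E^\dagger$ and $\kappa$ are bounded, these three fields have $L^q$ norm at most $C\varrho$. Their weak formulations give
$$
U-\dot E=T_z\big((\kappa-e)U-\kappa W\big),
$$
so $\|U-\dot E\|_p\le C\varrho^2$. The function to be estimated in (2.4) equals
$$
2zE^\dagger\!\cdot(U-\dot E)+2(\kappa-e)E^\dagger\!\cdot U+\sigma|U|^2-2\kappa E^\dagger\!\cdot W-\kappa|W|^2-2zW\cdot\dot E .
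$$
Each term has $L^p$ norm at most $C\varrho^2$. ∎

In particular, $H_i'(z)$ extends to a bounded operator from $L^2$ to $L^p$. As in [7], we next combine the quadratic remainder with linearized stability. The two estimates are now in different norms, and the relation $q=2p$ connects them.

**Lemma 2.3.** *Let Assumption 2.1 hold and put $R(\sigma)=\max_i\|H_i(\sigma)-y_i\|_p$. There is $C$ such that, for all small $\varepsilon$ and all $\sigma\in\mathcal S_\varepsilon$,*
$$
\|\sigma-\sigma^\dagger\|_2\le CR(\sigma)^{p/2},\qquad \|\sigma-\sigma^\dagger\|_q^2\le C\varepsilon^{2-2/p}R(\sigma). \tag{2.5}
$$

*Proof.* Let $\kappa=\sigma-\sigma^\dagger$ and $\phi_i=H_i'(\sigma^\dagger)\kappa$. By (2.4) with $z=\sigma^\dagger$, and by (2.2),
$$
\|\phi_i\|_p\le R(\sigma)+C\|\kappa\|_q^2,\qquad \|\phi_i\|_q\le C\|\kappa\|_q .
$$
Since $p<2<q$, we have $|\phi_i|^2\le|\phi_i|^p+|\phi_i|^q$. Assumption 2.1(iii) and $q=2p$ therefore give
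$$
\|\kappa\|_2^2\le CR(\sigma)^p+C\|\kappa\|_q^q .
$$
Also $\|\kappa\|_q^q\le\varepsilon^{q-2}\|\kappa\|_2^2$, so the last term can be absorbed for small $\varepsilon$. This proves the first inequality. It follows that $\|\kappa\|_q^q\le C\varepsilon^{q-2}R(\sigma)^p$, which is the second. ∎

We turn to the plane. The symbol $\perp$ denotes rotation by $\pi/2$.

**Assumption 2.4.** The domain $\Omega\subset\mathbb R^2$ is simply connected. An arclength primitive of $(f_0,f_1)$ is an orientation-preserving homeomorphism of $\Gamma$ onto the boundary of a bounded convex domain $G$. Moreover, $I\ge3$, $f_2=(f_0+f_1)/\sqrt2$, and any further currents are linear combinations of $f_0$ and $f_1$.

The currents $x_1$, $x_2$, $(x_1\pm x_2)/\sqrt2$ on a disc, used in [25], satisfy this assumption.

Let $E$ be the matrix with columns $E_0(\sigma^\dagger)$ and $E_1(\sigma^\dagger)$, and let $K=\sigma^\dagger E$. The *power density matrix* $Y=\sigma^\dagger E^TE$ is determined by the exact data. Its diagonal entries are $y_0,y_1$, and its off-diagonal entry is $y_2-(y_0+y_1)/2$.

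Define stream functions by $\nabla\psi_i=\sigma^\dagger E_i(\sigma^\dagger)^\perp$. They solve $\nabla\cdot(\nabla\psi_i/\sigma^\dagger)=0$. With suitable additive constants, the trace of $\Psi=(\psi_0,\psi_1)$ is the primitive in Assumption 2.4. The following theorem therefore applies.

**Theorem 2.5** (Alessandrini and Nesi [1]). *Under Assumption 2.4, for every $\sigma^\dagger\in\mathcal S$ the map $\Psi$ is a homeomorphism of $\overline\Omega$ onto $\overline G$. Its Jacobian $\det D\Psi=\det K$ is positive a.e., and $\log\det K$ is locally in BMO.*

We also use the classical fact that the Jacobian is a null Lagrangian. If $Z$ is a $2\times2$ matrix field in $L^2$ with $PZ=0$ columnwise, then its rotated columns are gradients of $H_0^1$ functions. Consequently
$$
\int_\Omega\det Z=0,\qquad \int_\Omega\det(K+Z)=\int_\Omega\det K=|G|. \tag{2.6}
$$

**Theorem 2.6** (a special case of Shen [23, Theorem 3.3]). *Let $G\subset\mathbb R^2$ be a bounded Lipschitz domain and $T$ a bounded linear operator on $L^2(G)^2$. Suppose that*
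$$
\|TX\|_{L^\infty(G\cap B(x_0,r))}\le Cr^{-1}\|TX\|_{L^2(G\cap B(x_0,4r))}
$$
*whenever $x_0\in\overline G$, $0<r<r_0$, and $X$ vanishes on $G\cap B(x_0,8r)$. Then $T$ is bounded on $L^t$ for $2<t<\infty$.*

The next proof uses harmonic coordinates to pass to nondivergence form, an idea taken from [21].

**Proposition 2.7.** *Let Assumption 2.4 hold, and suppose that for some $c>0$,*
$$
c\,\mathrm{Id}\le Y\le c^{-1}\mathrm{Id}\qquad\text{a.e. in }\Omega. \tag{2.7}
$$
*Then Assumption 2.1 holds for every $p\in(1,2)$.*

*Proof.* By (2.7) and Theorem 2.5, $E$ and $E^{-1}$ are bounded and $\det E$ has a positive lower bound. In particular, (i) holds.

*Proof of (iii).* Let $\dot K=\kappa E+\sigma^\dagger T_{\sigma^\dagger}(\kappa E)$, so that $P\dot K=0$. The derivative of $Y$ in the direction $\kappa$ is
$$
\dot Y=E^T\dot K+\dot K^TE-\kappa E^TE. \tag{2.8}
$$
Its entries are linear combinations of the functions $H_i'(\sigma^\dagger)\kappa$. With $B=\dot KE^{-1}$ and $N=E^{-T}\dot YE^{-1}$, equation (2.8) reads $B+B^T=\kappa\,\mathrm{Id}+N$. The determinant of a real $2\times2$ matrix is at least that of its symmetric part, so
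$$
\det B\ge\tfrac14(\kappa^2+\kappa\operatorname{tr}N+\det N)\ge\tfrac18\kappa^2-C|N|^2 .
$$
By (2.6), $\int\det B\det E=\int\det\dot K=0$. Hence $\|\kappa\|_2\le C\|\dot Y\|_2$.

*Proof of (ii).* By symmetry of $T_{\sigma^\dagger}$, it suffices to treat $2<t<\infty$. We can write $(\sigma^\dagger T_{\sigma^\dagger}X+X)^\perp=\nabla\psi$, where
$$
\psi\in H_0^1(\Omega),\qquad \nabla\cdot(\nabla\psi/\sigma^\dagger)=\nabla\cdot(X^\perp/\sigma^\dagger).
$$
We must show that $\|\nabla\psi\|_t\le C\|X\|_t$.

The homeomorphism $\Psi$ is Lipschitz and quasiconformal. Its inverse is thus a Sobolev map with bounded derivative on the convex set $G$, so $\Psi$ is bi-Lipschitz. The function $v=\psi\circ\Psi^{-1}\in H^1_0(G)$ solves $\nabla\cdot(A\nabla v)=\nabla\cdot\tilde X$, where $|\tilde X|\le C|X\circ\Psi^{-1}|$ and
$$
A=\frac{D\Psi\,D\Psi^T}{\sigma^\dagger\det D\Psi}\circ\Psi^{-1}.
$$
The matrix $A$ is symmetric, bounded and uniformly elliptic. The coordinate functions solve the homogeneous equation, so $A$ is divergence free. Thus $\nabla\cdot(A\nabla b)=A:D^2b$ for smooth $b$. We verify the hypothesis of Theorem 2.6 for the map $\tilde X\mapsto\nabla v$.

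First, if $v$ solves the homogeneous equation in $B(x,2\rho)\subset G$, then
$$
\|\nabla v\|_{L^\infty(B(x,\rho/2))}\le C\rho^{-1}\operatorname{osc}_{B(x,\rho)}v. \tag{2.9}
$$
To see this, mollify $A$ to $A_j$ and solve $\nabla\cdot(A_j\nabla v_j)=0$ in $B(x,\rho)$ with the boundary values of $v$. Then $v_j\to v$ in $H^1$ and $\operatorname{osc}v_j\le\operatorname{osc}v$. Since $A_j$ is divergence free, $A_j:D^2v_j=0$. For such equations in two variables, (2.9) holds with a constant depending only on ellipticity [10, Theorem 12.4]. Letting $j\to\infty$ proves (2.9).

Second, if $x_1\in\partial G$ and $v\in H_0^1(G)$ solves the homogeneous equation in $G\cap B(x_1,2r)$, then
$$
|v(x)|\le C\frac{|x-x_1|}{r}\,\|\nabla v\|_{L^2(G\cap B(x_1,2r))},\qquad x\in G\cap B(x_1,r). \tag{2.10}
$$
Indeed, let $x_2=x_1+rn$, where $n$ is the outer unit normal of a supporting line at $x_1$. Put $b(x)=1-(r/|x-x_2|)^\beta$. For $\beta$ large in terms of ellipticity, $A:D^2b\le0$. On $G$ we have $0\le b\le\beta|x-x_1|/r$, and on $G\cap\partial B(x_1,r)$ we have $b\ge1-2^{-\beta/2}$. The comparison principle gives $|v|\le Cb\sup_{G\cap B(x_1,r)}|v|$. Local boundedness [10, Chapter 8] and Poincaré's inequality now give (2.10).

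Finally, let $\tilde X$ vanish on $G\cap B(x_0,8r)$ and let $x\in G\cap B(x_0,r)$. If $\operatorname{dist}(x,\partial G)\ge r/2$, use (2.9) with $\rho=r/4$, followed by local boundedness and Poincaré's inequality. Otherwise use (2.9) with $\rho=\operatorname{dist}(x,\partial G)/2$, followed by (2.10) at a nearest boundary point. In both cases
$$
|\nabla v|\le Cr^{-1}\|\nabla v\|_{L^2(G\cap B(x_0,4r))}
$$
a.e. near $x$. Theorem 2.6 completes the proof. ∎

We close with the convex analysis, for which we refer to [24]. A *penalty* on a Hilbert space $\mathcal X$ is a proper lower semicontinuous functional $\Theta$ such that $\Theta-c_0\|\cdot\|^2$ is convex, where $c_0>0$ is fixed. The map
$$
\nabla\Theta^*(\xi)=\arg\min_w\{\Theta(w)-\langle\xi,w\rangle\}
$$
takes values in the effective domain $\mathcal D(\Theta)$ and has Lipschitz constant $1/(2c_0)$. Fix $w^\dagger\in\mathcal D(\Theta)$ and let $w=\nabla\Theta^*(\xi)$. The Bregman distance
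$$
D(\xi)=D_\xi\Theta(w^\dagger,w)=\Theta(w^\dagger)-\Theta(w)+\langle\xi,w-w^\dagger\rangle \tag{2.11}
$$
is at least $c_0\|w-w^\dagger\|^2$. It also equals $\Theta(w^\dagger)+\Theta^*(\xi)-\langle\xi,w^\dagger\rangle$, and hence
$$
D(\xi')\le D(\xi)+\langle\xi'-\xi,w-w^\dagger\rangle+\frac1{4c_0}\|\xi'-\xi\|^2. \tag{2.12}
$$

## 3. The TPG-Θ iteration of Kaczmarz type

We shall apply the method to two systems, so we state it for general maps $F_i:\mathcal D(\Theta)\to\mathcal Y_i$ with associated bounded linear operators $F_i'(z):\mathcal X\to\mathcal Y_i$. Each $\mathcal Y_i$ is $L^p(\Omega)$ or a Hilbert space. Its duality mapping satisfies $\|J_p(r)\|=\|r\|^{p-1}$ and $\langle J_p(r),r\rangle=\|r\|^p$.

Let $w^\dagger\in\mathcal D(\Theta)$ and $\|F_i(w^\dagger)-y_i^\delta\|\le\delta$, where $\delta\ge0$. Put
$$
R(w)=\max_i\|F_i(w)-F_i(w^\dagger)\|.
$$
In place of (1.2), we compare each remainder with the residual of the whole system.

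**Assumption 3.1.** There are $L>0$ and $\eta\ge0$ such that, for all $w,z\in\mathcal D(\Theta)$ and all $i$, we have $\|F_i'(z)\|\le L$, $\|F_i(w)-F_i(z)\|\le L\|w-z\|$, and
$$
\|F_i(w)-F_i(w^\dagger)-F_i'(z)(w-w^\dagger)\|\le\eta\big(R(w)+R(z)\big). \tag{3.1}
$$

This assumption will be proved in both applications. Fix $\tau>1$, $0<\vartheta<1$ and $\bar\mu_0,\bar\mu_1>0$ with
$$
c_1:=1-\frac1\tau-\frac{\bar\mu_0}{4c_0}>0. \tag{3.2}
$$

**Algorithm 1** ([25], written with one index). Choose $\xi_{-1}=\xi_0\in\mathcal X$. Write $w_k=\nabla\Theta^*(\xi_k)$ and $\pi_k=\xi_k-\xi_{k-1}$. For $k=0,1,\dots$:

1. Choose $\lambda_k$, and set $\zeta_k=\xi_k+\lambda_k\pi_k$, $z_k=\nabla\Theta^*(\zeta_k)$ and $r_k=F_{[k]}(z_k)-y^\delta_{[k]}$.
2. Call $k$ *active* if $\|r_k\|>\tau\delta$. In that case set
$$
t_k=\min\Big\{\frac{\bar\mu_0\|r_k\|^{2p-2}}{\|F_{[k]}'(z_k)^*J_p(r_k)\|^2},\bar\mu_1\Big\},\qquad \mu_k=t_k\|r_k\|^{2-p},
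$$
with $t_k=\bar\mu_1$ if the denominator vanishes. For inactive $k$ set $\mu_k=0$ and $t_k=\bar\mu_1$.
3. Set $g_k=\mu_kF_{[k]}'(z_k)^*J_p(r_k)$ and $\xi_{k+1}=\zeta_k-g_k$.

Stop at the first $n=n_\delta$ for which $nI,\dots,nI+I-1$ are all inactive, and return $w_{n_\delta I}$.

The only requirement on the combination parameters is
$$
0\le\lambda_k\le1,\qquad \frac{\lambda_k^2+\lambda_k}{4c_0}\|\pi_k\|^2\le\vartheta c_1\mu_k\|r_k\|^p. \tag{3.3}
$$
The second inequality is the coupling condition of [25]. The choice $\lambda_k=0$ is always allowed. So is the explicit rule of [25], provided that a step found inactive is repeated with $\lambda_k=0$.

### 3.1. Convergence

Until Theorem 3.5, constants depend only on $L,I,c_0,\tau,\vartheta,\bar\mu_0,\bar\mu_1$. Put $D_k=D(\xi_k)$ and $\Delta_k=D_k-D_{k-1}$. For active $k$ let $a_k=\|r_k\|$ and $\rho_k=R(z_k)$. For inactive $k$ let $a_k=\rho_k=0$.

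The step size rule gives
$$
t_*:=\min\{\bar\mu_0/L^2,\bar\mu_1\}\le t_k\le\bar\mu_1,\qquad \|g_k\|^2\le\bar\mu_0t_ka_k^2,\qquad \mu_k\|r_k\|^p=t_ka_k^2 .
$$
By (3.3), $\lambda_k\|\pi_k\|\le Ca_k$. Therefore
$$
\|z_k-w_k\|+\|w_{k+1}-z_k\|+\|\pi_{k+1}\|\le Ca_k. \tag{3.4}
$$
For active $k$ we also have
$$
(\tau-1)\delta\le(1-1/\tau)a_k\le\rho_k. \tag{3.5}
$$
By (3.4), nothing moves during an inactive cycle. The returned element thus satisfies
$$
\|F_i(w_{n_\delta I})-y_i^\delta\|\le\tau\delta\qquad\text{for all }i. \tag{3.6}
$$
After stopping, we continue the sequences by inactive steps.

We first repeat the one-step computation of [24, 25]. Three applications of (2.12) give
$$
\begin{aligned}
D_{k+1}&\le D(\zeta_k)-\langle g_k,z_k-w^\dagger\rangle+\|g_k\|^2/(4c_0),\\
D(\zeta_k)&\le D_k+\lambda_k\langle\pi_k,w_k-w^\dagger\rangle+\lambda_k^2\|\pi_k\|^2/(4c_0),\\
\langle\pi_k,w_k-w^\dagger\rangle&\le\Delta_k+\|\pi_k\|^2/(4c_0).
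\end{aligned}
$$
By (3.1) with $w=z=z_k$,
$$
\langle g_k,z_k-w^\dagger\rangle\ge t_ka_k\big((1-1/\tau)a_k-2\eta\rho_k\big).
$$
Together with (3.3), these inequalities prove the following lemma.

**Lemma 3.2.** *Under Assumption 3.1, (3.2) and (3.3), with $c_2=(1-\vartheta)c_1t_*$,*
$$
\Delta_{k+1}-\lambda_k\Delta_k\le-c_2a_k^2+2\eta\bar\mu_1a_k\rho_k .
$$

The right side can be positive, so we sum over several steps with weights that account for the momentum. For integers $0\le l\le N-I$, define
$$
V_N=0,\qquad V_k=\mathbf 1_{\{k\ge l\}}+\lambda_{k+1}V_{k+1}\quad(0\le k<N).
$$
Then $V_k\ge1$ for $l\le k<N$. Since $\Delta_0=0$ and $\pi_0=0$, summation by parts gives
$$
\sum_{k<N}V_k(\Delta_{k+1}-\lambda_k\Delta_k)=D_N-D_l,\qquad \sum_{k<N}V_kg_k=\xi_l-\xi_N. \tag{3.7}
$$

**Proposition 3.3.** *There is a constant $\eta_0>0$ with the following property. If Assumption 3.1 holds with $\eta\le\eta_0$, and (3.2) and (3.3) hold, then*
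$$
\sum_{k<N}V_k(a_k^2+\rho_k^2)\le C(D_l-D_N),\qquad 0\le l\le N-I. \tag{3.8}
$$
*In particular, $D_N\le D_l$. For $\delta>0$ the algorithm stops, and $n_\delta\le l+CD_l\delta^{-2}$ for every $l\ge0$.*

*Proof.* For $k<N$, let $W_k$ consist of the $I$ consecutive indices starting at $\min\{k,N-I\}$. It contains $k$ and one index for each equation. If $k$ is active and $j\in W_k$, then (3.4) and $\tau\delta<a_k$ give
$$
\|F_{[j]}(z_k)-F_{[j]}(w^\dagger)\|\le L\|z_k-z_j\|+a_j+(\tau+1)\delta\le C\sum_{j'\in W_k}a_{j'} .
$$
Thus $\rho_k^2\le C\sum_{j\in W_k}a_j^2$ for all $k<N$.

We claim that $V_k\le IV_j$ for $j\in W_k$. If $k\le N-I$, then $j\ge k$. As all combination parameters lie in $[0,1]$,
$$
V_k\le V_j+\#\{i:k\le i<j,\ i\ge l\}.
$$
The count is at most $I-1$. If it is nonzero, then $j>l$ and $V_j\ge1$, so the claim holds. If $k>N-I$, then $V_k\le N-k\le I$, while $V_j\ge1$ because $j\ge N-I\ge l$. The claim is proved.

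Each $j$ lies in fewer than $2I$ of the sets $W_k$. Hence, for a constant $C_1$,
$$
\sum_{k<N}V_k\rho_k^2\le C_1^2\sum_{k<N}V_ka_k^2 .
$$
Lemma 3.2, (3.7) and the Cauchy–Schwarz inequality give
$$
D_N-D_l\le-(c_2-2\eta\bar\mu_1C_1)\sum_{k<N}V_ka_k^2 .
$$
This proves (3.8) with $\eta_0=c_2/(4\bar\mu_1C_1)$.

By (3.5) and (3.8), at most $CD_l\delta^{-2}$ indices $k\ge l$ are active. Every cycle before stopping contains an active index, which gives the bound on $n_\delta$. ∎

Next we treat exact and noisy data together. The use of an index of minimal residual comes from [12, 16]. The identities (3.7) replace the summability condition. We never compare a noisy run with an exact one, so continuity of $\lambda_k$ in $\delta$ is not needed.

**Proposition 3.4.** *In the setting of Proposition 3.3, suppose that $R(w)\to0$ implies $w\to w^\dagger$ for $w\in\mathcal D(\Theta)$. Fix $\xi_0$, and let $\overline D_k(\delta)$ be the supremum of $D_k$ over all data of noise level $\delta\ge0$ and all parameters satisfying (3.3). Then $\overline D_k(\delta)\to0$ as $(k,\delta)\to(\infty,0)$.*

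*Proof.* Let $D^*$ be the limit superior in question, with $\delta=0$ included. By Proposition 3.3, $D^*\le D_0$.

Fix $l$. For $n\ge1$ we select an index $N<nI$. If $n_\delta<n$, take $N=n_\delta I$. Otherwise at least $n$ indices below $nI$ are active, and we let $N$ minimize $\rho_k$ among them. In both cases
$$
R(w_N)\le C\rho_k\ \text{ for all active }k<N,\qquad R(w_N)\le C\big(\delta+\sqrt{D_0/n}\big). \tag{3.9}
$$
In the first case this follows from (3.5) and (3.6). In the second, (3.4) and (3.5) give $R(w_N)\le C\rho_N$, and (3.8) on the interval $[0,nI]$ gives $n\rho_N^2\le CD_0$.

Below, $o(1)$ refers to $(n,\delta)\to(\infty,0)$ with $l$ fixed, and is uniform over all runs. By (3.9), $\|w_N-w^\dagger\|=o(1)$. Lower semicontinuity gives $\Theta(w^\dagger)-\Theta(w_N)\le o(1)$. By (3.4) and (3.8),
$$
\|\xi_k\|\le\|\xi_0\|+Ck\sqrt{D_0}.
$$
If $N<l+I$, it follows from (2.11) that $D_N\le o(1)$.

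If $N\ge l+I$, the same facts give
$$
D_N\le o(1)+\langle\xi_N-\xi_l,w_N-w^\dagger\rangle .
$$
For active $k<N$, (3.1) and (3.9) show that $\|F_{[k]}'(z_k)(w_N-w^\dagger)\|\le C\rho_k$. By (3.7) and (3.8),
$$
\langle\xi_N-\xi_l,w_N-w^\dagger\rangle\le C\sum_{k<N}V_ka_k\rho_k\le C_2(D_l-D_N),
$$
where $C_2$ is independent of $l$.

In either case $D_N\le\theta D_l+o(1)$, with $\theta=C_2/(1+C_2)<1$. Since $D_k\le D_N$ for $k\ge(n+1)I$, we obtain
$$
D^*\le\theta\limsup_{\delta\to0}\overline D_l(\delta).
$$
Letting $l\to\infty$ yields $D^*\le\theta D^*$. Hence $D^*=0$. ∎

We now take $\mathcal X=L^2(\Omega)$, $\mathcal Y_i=L^p(\Omega)$ and $F_i=H_i$, and write $\sigma_k$ for $w_k$.

**Theorem 3.5.** *Let $1<p<2$ and $\sigma^\dagger\in\mathcal S$. Suppose that Assumption 2.4 and (2.7) hold or, more generally, that Assumption 2.1 holds in some dimension $d\ge2$. Fix $c_0$ and parameters satisfying (3.2). Then there are $\varepsilon,C>0$ such that the following holds for every penalty with*
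$$
\sigma^\dagger\in\mathcal D(\Theta)\subset\mathcal S_\varepsilon, \tag{3.10}
$$
*every $\xi_0\in L^2(\Omega)$, and all combination parameters satisfying (3.3).*

*(i) For $\delta>0$, Algorithm 1 stops, and its output $\sigma^\delta=\sigma_{n_\delta I}$ satisfies*
$$
\|\sigma^\delta-\sigma^\dagger\|_2\le C\delta^{p/2}.
$$

*(ii) As $\delta\to0$, we have $D_{\xi_{n_\delta I}}\Theta(\sigma^\dagger,\sigma^\delta)\to0$ and $n_\delta=o(\delta^{-2})$.*

*(iii) For $\delta=0$, we have $\sigma_k\to\sigma^\dagger$ in $L^2(\Omega)$ and $D_{\xi_k}\Theta(\sigma^\dagger,\sigma_k)\to0$.*

*The constants $\varepsilon$ and $C$ depend on $\sigma^\dagger$ only through $M$ and $\Lambda$.*

*Proof.* By Proposition 2.7 we may work under Assumption 2.1. Lemmas 2.2 and 2.3 give Assumption 3.1 with $L$ independent of small $\varepsilon$ and with $\eta=C\varepsilon^{2-2/p}$. Choose $\varepsilon$ so that $\eta\le\eta_0$.

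For $\delta>0$ the algorithm stops by Proposition 3.3, and $R(\sigma^\delta)\le(\tau+1)\delta$ by (3.6). Now (2.5) proves (i).

Estimate (2.5) also verifies the hypothesis of Proposition 3.4. This proves (iii). It proves the first part of (ii) as well, since $D_k$ is constant after stopping. Finally, $\delta^2n_\delta\le l\delta^2+C\overline D_l(\delta)$. Let $\delta\to0$ and then $l\to\infty$. ∎

For the $L^1$ and total variation penalties of [25], one obtains (3.10) by adding the constraints $\sigma\in\mathcal S$ and $|\sigma-\sigma_{\rm ref}|\le\varepsilon/2$. Here $\sigma_{\rm ref}$ is a reference conductivity, and $\sigma^\dagger$ must satisfy these constraints and have finite penalty.

### 3.2. Global convergence in the plane

We now keep Assumption 2.4 and drop both (2.7) and (3.10). As in [6, 8], we use the fact that $Y$ determines the currents up to a pointwise rotation and dilation.

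Identify $m\in\mathbb C$ with the real matrix of multiplication by $m$. Put $S=Y^{1/2}$ and $h=\det S$. Since $K^TK=\sigma^\dagger Y$ and $\det K>0$ a.e., polar decomposition gives
$$
K=m^\dagger S,\qquad |m^\dagger|^2=\sigma^\dagger,\qquad \int_\Omega\sigma^\dagger h=|G|.
$$
We relax the relation $|m|^2=\sigma$ to the convex constraint $|m|^2\le\sigma$. The integral identity will restore equality.

Let $0<\delta\le1$, and let $Y^\delta$ be a bounded positive semidefinite matrix field with
$$
\int_\Omega\|Y^\delta-Y\|_{\rm tr}\le\delta, \tag{3.11}
$$
where $\|\cdot\|_{\rm tr}$ is the trace norm. Such a field can be computed from any $L^1$ data $y_0^\delta,y_1^\delta,y_2^\delta$. One forms the matrix, replaces negative eigenvalues by zero, and truncates the eigenvalues at a sufficiently high level. This changes the noise level by at most an absolute factor.

Put $S^\delta=(Y^\delta)^{1/2}$, with columns $S_0^\delta,S_1^\delta$. The Powers–Størmer inequality $|A^{1/2}-B^{1/2}|^2\le\|A-B\|_{\rm tr}$ for positive semidefinite matrices [22] gives $\|S^\delta-S\|_2\le\sqrt\delta$. For $2\times2$ matrices,
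$$
|\det A-\det B|\le\tfrac12|A+B|\,|A-B|. \tag{3.12}
$$
It follows that
$$
\|\det S^\delta-h\|_1\le(1+\|S^\delta\|_2)\sqrt\delta. \tag{3.13}
$$

On the real Hilbert space $\mathcal X=L^2(\Omega)\times L^2(\Omega;\mathbb C)$, consider the linear system
$$
P(mS_i^\delta)=\nabla u_i(1)\quad(i=0,1),\qquad \int_\Omega\sigma\det S^\delta=|G|. \tag{3.14}
$$
Given a penalty $\Theta$ on $L^2(\Omega)$, define a penalty on $\mathcal X$ by
$$
\widehat\Theta(\sigma,m)=\begin{cases}\Theta(\sigma)+c_0\|m\|_2^2,&|m|^2\le\sigma\text{ a.e.},\\+\infty,&\text{otherwise.}\end{cases}
$$
Applying $P$ requires one Neumann problem for the Laplacian. In the evaluation of $\nabla\widehat\Theta^*$, the variable $m$ can be eliminated pointwise, leaving a convex problem for $\sigma$.

**Theorem 3.6.** *Let Assumption 2.4, (3.2), (3.3) and (3.11) hold, and let $\Theta$ be any penalty with $\sigma^\dagger\in\mathcal D(\Theta)\subset\mathcal S$. Apply Algorithm 1 to the three equations (3.14), with penalty $\widehat\Theta$, an arbitrary initial element, and noise level*
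$$
\hat\delta=\Lambda(1+\|S^\delta\|_2)\sqrt\delta .
$$
*Then the algorithm stops, and its output $(\sigma^\delta,m^\delta)$ satisfies*
$$
\int_\Omega(\sigma^\delta-\sigma^\dagger)^2\sqrt{\det Y}\le C\sqrt\delta, \tag{3.15}
$$
*where $C$ depends only on $\Lambda$, $\tau$ and $\|y_0+y_1\|_1$. Consequently $\sigma^\delta\to\sigma^\dagger$ in $L^2(\Omega)$ as $\delta\to0$. For each compact $\Omega'\subset\Omega$ there is $\alpha>0$ with $\|\sigma^\delta-\sigma^\dagger\|_{L^2(\Omega')}=O(\delta^\alpha)$.*

*Proof.* The columns of $PK$ are $\nabla u_0(1)$ and $\nabla u_1(1)$. By the bound on $S^\delta-S$ and by (3.13), the element $w^\dagger=(\sigma^\dagger,m^\dagger)\in\mathcal D(\widehat\Theta)$ satisfies each equation of (3.14) with error at most $\hat\delta$. For fixed data the operators are linear and bounded, so Assumption 3.1 holds with $\eta=0$. By Proposition 3.3 and (3.6), the algorithm stops at a pair $(\sigma,m)$ whose residuals are at most $\tau\hat\delta$ and which satisfies $|m|^2\le\sigma\le\Lambda$.

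Put $Z=(m-m^\dagger)S$. Then $\|Z\|_2+\|K\|_2\le C$ and
$$
PZ=\big(P(mS^\delta)-PK\big)+P\big(m(S-S^\delta)\big),
$$
so $\|PZ\|_2\le C\sqrt\delta$. Apply (2.6) to $Z-PZ$ and use (3.12). This gives
$$
\int|m-m^\dagger|^2h=\int\det Z\le C\sqrt\delta,\qquad
\int|m|^2h=\int\det(K+Z)\ge|G|-C\sqrt\delta .
$$
The third residual and (3.13) give $\int\sigma h\le|G|+C\sqrt\delta$. Hence
$$
\int(\sigma-|m|^2)h\le C\sqrt\delta .
$$
Since $0\le\sigma-|m|^2\le\Lambda$, we have pointwise
$$
(\sigma-\sigma^\dagger)^2\le2\Lambda(\sigma-|m|^2)+8\Lambda|m-m^\dagger|^2 .
$$
This proves (3.15).

For measurable $\Omega'\subset\Omega$ and $t>0$, it follows that
$$
\|\sigma-\sigma^\dagger\|_{L^2(\Omega')}^2\le C\sqrt\delta/t+\Lambda^2|\Omega'\cap\{h<t\}|.
$$
By Theorem 2.5, $h=\det K/\sigma^\dagger>0$ a.e. Taking $\Omega'=\Omega$ and $t=\delta^{1/4}$ proves convergence. For compact $\Omega'$, Theorem 2.5 and the John–Nirenberg inequality give $|\Omega'\cap\{h<t\}|=O(t^\beta)$ for some $\beta>0$. The same choice of $t$ gives the last claim. ∎

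For the lifted system we claim neither convergence in Bregman distance nor optimality of the rate.

## 4. Examples

### 4.1. Piecewise Hölder phantoms

For Hölder continuous conductivities, lower bounds on the Jacobian are known; see [2], whose boundary argument we follow. We need to allow jumps.

**Proposition 4.1.** *Let Assumption 2.4 hold, with $\Gamma$ of class $C^2$ and $(f_0,f_1)$ Hölder continuous and nowhere zero. Let $\Sigma\subset\Omega$ be a finite union of disjoint $C^2$ Jordan curves. If $\sigma^\dagger\in\mathcal S$ is uniformly Hölder continuous on each component of $\Omega\setminus\Sigma$, then (2.7) holds.*

*Proof.* By the piecewise $C^{1,\alpha}$ estimates of [20] and boundary Schauder theory, $D\Psi$ is Hölder continuous on the closure of each component. It suffices to show that, for $\omega\in\mathbb R^2\setminus\{0\}$, no one-sided limit of the gradient of $\psi=\omega\cdot\Psi$ vanishes. Suppose that one vanishes at $x_0$.

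If $x_0\in\Gamma$, then $\omega$ is normal to the convex $C^1$ curve $\partial G$ at $\Psi(x_0)$. Thus $\psi$ has a global extremum at $x_0$. This contradicts Hopf's lemma for divergence-form equations with Hölder coefficients [9, Lemma 7].

Let $x_0\in\Omega$. By the transmission conditions, all one-sided gradients vanish at $x_0$. Let $u$ be the potential with stream function $\psi$. The map $\Phi=u+i\psi$ is quasiregular. By Stoilow factorization [4], locally $\Phi-\Phi(x_0)=\chi^j$ for a quasiconformal map $\chi$ and an integer $j\ge1$. The level set of $\psi$ then has $2j$ branches at $x_0$. It is the preimage of a segment under the homeomorphism $\Psi$, so $j=1$.

Consider
$$
\Phi_r(x)=\frac{\Phi(x_0+rx)-\Phi(x_0)}{\max_{|x'|=r}|\Phi(x_0+x')-\Phi(x_0)|}.
$$
By compactness of normalized quasiconformal maps [4], a sequence with $r\to0$ converges locally uniformly, and weakly in $H^1_{\rm loc}$, to a homeomorphism $\tilde\Phi=\tilde u+i\tilde\psi$ of the plane. The piecewise $C^{1,\alpha}$ estimates are uniform under this rescaling. Hence $|\tilde\Phi(x)|\le C|x|^{1+\alpha}$ for $|x|\le1$.

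After a rotation, the rescaled conductivities converge to constants $\sigma_\pm$ on the upper and lower half-planes, with $\sigma_+=\sigma_-$ if $x_0\notin\Sigma$. The functions $h_\pm=\sigma_\pm\tilde u+i\tilde\psi$ are holomorphic there. Put $h_-^*(\zeta)=\overline{h_-(\bar\zeta)}$. On the real axis, $h_++h_-^*$ is real and $\sigma_-h_+-\sigma_+h_-^*$ is imaginary. By Schwarz reflection, $h_+$ and $h_-$ extend holomorphically across the axis.

These extensions are nonconstant and vanish at $0$ to order at least two. Each therefore maps its open half-plane onto a set of Lebesgue density one at $0$. Invertible real-linear maps preserve this property. So the images of the two half-planes under $\tilde\Phi$ intersect, contradicting injectivity. ∎

### 4.2. Higher dimensions and optimality of the rate

Let $d\ge2$ and let $\Gamma$ be smooth. Use the currents $\nu_j$ and $(\nu_j+\nu_k)/\sqrt2$, $j<k$. Let $E$ be the $d\times d$ matrix of gradients generated by $\nu_1,\dots,\nu_d$ at $\sigma^\dagger$, and let $Y=\sigma^\dagger E^TE$.

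**Proposition 4.2.** *If $\gamma=\|\sigma^\dagger-1\|_\infty+\|E-\mathrm{Id}\|_\infty$ is small enough, depending on $\Omega$ and $p$, then Assumption 2.1 holds with a uniform constant $M$.*

*Proof.* Part (i) is clear. On a smooth domain the Helmholtz projection $P$ is bounded on every $L^t$, $1<t<\infty$. The Neumann series of Lemma 2.2 then gives (ii).

For (iii) we use a Fourier argument in the spirit of [18]. Define $\dot K$ as in Proposition 2.7. Since $\|\dot K\|_2\le C\|\kappa\|_2$, identity (2.8) gives
$$
\|\dot K+\dot K^T-\kappa\,\mathrm{Id}\|_2\le\|\dot Y\|_2+C\gamma\|\kappa\|_2 .
$$
Extend all fields by zero. As $P\dot K=0$, the columns of $\dot K$ are divergence free in $\mathbb R^d$. The Fourier transform $Q$ of the matrix on the left therefore satisfies $\omega^TQ(\omega)\omega=-|\omega|^2\hat\kappa(\omega)$. By Plancherel's theorem the left side is at least $\|\kappa\|_2$. Absorbing the last term proves (iii). ∎

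On the unit ball, take $\sigma_r=1+\gamma_0\mathbf 1_{B(0,r)}$ with a small fixed $\gamma_0>0$ and $0<r<1$. The potential for the current $\nu_j$ is
$$
\frac{1-\beta\min\{1,(r/|x|)^d\}}{1+(d-1)\beta r^d}\,x_j,\qquad \beta=\frac{\gamma_0}{d+\gamma_0}.
$$
Thus $E=\mathrm{Id}+O(\gamma_0)$, and Proposition 4.2 applies uniformly in $r$. For $d=2$, (2.7) holds uniformly as well. By (2.2) and (2.4),
$$
\|H_i(\sigma_r)-H_i(1)\|_p\le Cr^{d/p}=:\delta,\qquad\text{whereas}\qquad \|\sigma_r-1\|_2=c\,\delta^{p/2}.
$$
The data $H_i(1)$ are admissible for both conductivities. Hence no method can improve the order in Theorem 3.5(i) uniformly over this family.

### 4.3. Thin inclusions

A single power density leads to a hyperbolic problem [5]. The next example uses a thin layer close to a characteristic direction. Let $\Omega$ be a disc centred at $0$ and let $\sigma^\dagger=1$. Let $H$ be the power density for the current $\omega\cdot\nu$, where $\omega\ne0$. For a unit vector $n$ and a small fixed $\ell>0$, put
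$$
\chi_a=\mathbf 1_{\{|x\cdot n|<a,\ |x\cdot n^\perp|<\ell\}},\qquad \sigma_a=1+(b-1)\chi_a .
$$

**Proposition 4.3.** *Let $b>1$ be close enough to $1$. Suppose that $\alpha=(\omega\cdot n)^2$ and $\beta=(\omega\cdot n^\perp)^2$ satisfy $b\beta<\alpha<b^2\beta$. Then, for all small $a>0$,*
$$
\big\langle J_p\big(H(\sigma_a)-H(1)\big),\,H'(\sigma_a)(\sigma_a-1)\big\rangle<0. \tag{4.1}
$$

*Proof.* By Lemma 2.2, $T=T_{\sigma_a}$ is bounded on $L^p$ and $L^q$ uniformly in $a$. Write $X\approx X'$ if $\|X-X'\|_t=o(a^{1/t})$ for both $t=p$ and $t=q$.

Let $\theta$ be a fixed smooth cutoff supported in $(-\ell,\ell)$ and equal to $1$ near $0$. Let $\theta_a$ be the piecewise linear cutoff supported in $[-\ell,\ell]$ and equal to $1$ on $[-\ell+\sqrt a,\ell-\sqrt a]$. Define $\varphi\in H_0^1(\Omega)$ by
$$
\varphi(x)=\max\{-a,\min\{x\cdot n,a\}\}\,\theta(x\cdot n)\,\theta_a(x\cdot n^\perp).
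$$
Then
$$
\|\nabla\varphi-\chi_an\|_t^t\le C\big(a^{3/2}+a^t+a^{(t+1)/2}\big)=o(a).
$$
Since $T(\sigma_a\nabla\varphi)=-\nabla\varphi$ and $T((\nabla\varphi)^\perp)=0$, we obtain
$$
T(\chi_an)\approx-b^{-1}\chi_an,\qquad T(\chi_an^\perp)\approx0 .
$$
By (2.1), it follows that
$$
E(\sigma_a)\approx\omega-(1-b^{-1})(\omega\cdot n)\chi_an,\qquad T\big(\chi_aE(\sigma_a)\big)\approx-b^{-2}(\omega\cdot n)\chi_an .
$$
A product of two error terms is $o(a^{1/p})$ in $L^p$, because $q=2p$. Therefore, in $L^p$,
$$
\begin{aligned}
H(\sigma_a)-H(1)&=(b-1)(\beta-\alpha/b)\chi_a+o(a^{1/p}),\\
H'(\sigma_a)\chi_a&=(\beta-\alpha/b^2)\chi_a+o(a^{1/p}).
\end{aligned}
$$
The first coefficient is negative and the second is positive. Since $\|J_p(f)-J_p(g)\|_{p/(p-1)}\le2\|f-g\|_p^{p-1}$, the pairing in (4.1) equals $-ca+o(a)$ with $c>0$. ∎

This proposition has two consequences.

*Failure of the tangential cone condition.* Condition (1.2) with $\sigma=1$ and $z=\sigma_a$ would make the pairing in (4.1) nonnegative. For every $\omega\ne0$ and every $b>1$, a suitable direction $n$ exists. Hence (1.2) fails in every $L^\infty$ neighbourhood of $1$, for each full-boundary current of [25] and each $p\in(1,2)$.

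*Closeness in $L^2$ does not suffice in Theorem 3.5.* Fix $b$ and $n$. Choose a positively oriented basis $\omega_0,\omega_1$ in the open convex cone
$$
\{\omega:\ 0<\sqrt b\,\omega\cdot n^\perp<\omega\cdot n<b\,\omega\cdot n^\perp\}.
$$
Then $\omega_2=(\omega_0+\omega_1)/\sqrt2$ also lies in this cone. The three currents $\omega_i\cdot\nu$ satisfy Assumption 2.4 and (2.7), and (4.1) holds for each of them.

Let $\Theta$ equal $\frac12\|\cdot\|_2^2$ on the segment from $1$ to $\sigma_a$, and $+\infty$ elsewhere. Then $\nabla\Theta^*$ is the projection onto that segment. Take $\xi_0=\sigma_a$ and $y_i^\delta=y_i$. By (4.1) and induction, $\langle\pi_k,\sigma_a-1\rangle\ge0$ and $z_k=\sigma_k=\sigma_a$ for all $k$.

The iterates thus stay at the wrong conductivity, and for small $\delta$ the algorithm never stops. Yet $c_0=1/2$ is fixed, while both the $L^2$ diameter of $\mathcal D(\Theta)$ and the initial Bregman distance tend to zero with $a$. Theorem 3.6 applies to this same example.
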